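\documentclass[fleqn,11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.57cm]{geometry}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\pto}{\overset{\mathbb{P}}{\longrightarrow}}

\begin{document}

\title{Constant-Maturity Implied Volatility Is Not Rough}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Option-implied volatility series are often used to measure the roughness of volatility. We show that if options are priced under an equivalent local martingale measure, then constant-maturity at-the-money implied volatility has a quadratic variation and finite $p$-variation for every $p>2$. Nothing is assumed about the filtration, the jumps or the spot volatility. The same holds for smooth functions of option portfolios with moneyness in a compact range. If such an index both diffuses and jumps, its roughness signature function converges to $\min(1/2,1/p)$, the curve that \citet{Christensen2024} observed for the VIX. This is not a consequence of the semimartingale property, which we show can fail even for a bounded continuous price. The roughness of spot volatility appears instead in the dependence on maturity. For a continuous price whose spot variance satisfies moment conditions and is locally a multiple of a fractional Brownian motion with index $H<1/2$, we find the limit of the signature function of at-the-money implied variance as the maturity and the sampling interval both shrink. Doubling both at once gives a signature function that recovers $H$ for all $p\le2$, whatever their ratio.
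\end{abstract}

\bigskip
\noindent{\bf Keywords}: Rough volatility, Implied volatility, VIX, Roughness signature function, Power variation, No-arbitrage.

\section{Introduction}

In this paper, we determine what the roughness signature function measures when it is applied to volatility extracted from option prices. The function was introduced by \citet{Christensen2024}, building on \citet{TT2010} and \citet{Corcuera2013}. It compares the $p$'th power variations of a series at two frequencies. For a continuous process with Hurst exponent $H$ it is flat at $H$, and if jumps are added it bends into $1/p$ at $p=1/H$. On three daily measures of S\&P 500 volatility it gave three different answers. The level was $0.09$ for realized volatility and $0.39$ for the option-extracted volatility (OEV) of \citet{Todorov2019}, while the VIX followed the curve $\min(1/2,1/p)$. \citet{Christensen2024} leaves the reason open, and asks whether the VIX is smooth because of trading, because it spans a martingale, or for some other reason. Behind this lies the question of whether time series of option prices can tell us if volatility is rough, as proposed by \citet{Gatheral2018}.

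Our first result, Theorem \ref{thm:main}, shows that the VIX curve is forced by the absence of arbitrage. Suppose only that the price is a positive local martingale under a pricing measure. Then at-the-money implied volatility with a fixed time to maturity satisfies the same laws of large numbers for power variations as a semimartingale. So does every smooth function of option portfolios with moneyness in a compact range. No such index is rough, however rough the spot volatility is, and if it both diffuses and jumps its signature is $\min(1/2,1/p)$. The proof uses the convexity of option prices in the strike and their monotonicity in the maturity.

One might expect this to follow from implied volatility being a semimartingale. A constant-maturity at-the-money option is not a traded asset, however, since both its strike and its expiry move. Our second result, Theorem \ref{thm:counter}, constructs a bounded continuous martingale whose at-the-money implied volatility is not a semimartingale.

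Our third result, Theorem \ref{thm:short}, shows how to recover the roughness. Here we assume a continuous price, and a spot variance that satisfies moment conditions, may jump, and is locally a multiple of a fractional Brownian motion with index $H<1/2$. For implied variance and the squared VIX, we find the limit of the power variations of order $p\le2$ as the maturity $\tau$ and the sampling interval $\Delta$ tend to zero at arbitrary relative rates. The OEV is covered when $\tau$ is bounded by a power of $\Delta$. The usual signature function tends to an explicit function of $H$ and $\tau/\Delta$, whereas a version that doubles $\tau$ along with $\Delta$ tends to $H$.

Several earlier papers are close to this one. \citet{Livieri2018} estimate a Hurst exponent near $0.3$ from implied volatility and attribute the upward bias to the time to maturity. They compute the bias after replacing implied variance by the expected average of a fractional Brownian motion, and \citet{LeFloch2022} tests their formula by simulation. The variogram in \eqref{eq:s} below is theirs. What we add is a proof that it governs actual option prices, at all sampling frequencies. The power-law term structure of the volatility of variance swaps is familiar from \citet{Bergomi2016}. \citet{Fukasawa2021} deduces roughness from a power-law skew, and \citet{ChongTodorov2022} estimate $H$ from the argument of the option-implied characteristic function. Both approaches need an asymmetric smile, and \citet{Mouti2026} reports that skew regressions fail for interest rates and currencies. Our estimator does not need a leverage effect.

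The dynamics of implied volatility are usually derived from the It\^o--Wentzell formula. \citet{Fukasawa2026} does this rigorously for a fixed expiry, under smoothness hypotheses that he verifies in Bergomi-type models, and \citet{Lucic2026} treats a rolling expiry under regularity assumptions. Without smoothness, the closest results we know concern deterministic functions $f(t,x)$ of a one-dimensional semimartingale. These give Dirichlet processes if $f$ is Lipschitz in $x$ and monotone in $t$ \citep{Lowther2010}, and semimartingales if $f$ is convex in $x$ and increasing in $t$ \citep{Lowther2016}. Option prices are random functions of the strike, and Theorem \ref{thm:counter} shows that the second conclusion is then lost.

Section \ref{sec:setup} defines the indices and states the assumptions. Section \ref{sec:rsf} defines the signature functions and gives the results. Section \ref{sec:disc} relates them to the empirical evidence, and Section \ref{sec:concl} concludes. The proofs are in Appendix \ref{app}.

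\section{Option Indices}\label{sec:setup}

\subsection{Setup}

We work on a filtered probability space $(\Omega,\F,(\F_t),\mathbb P)$ satisfying the usual conditions, with zero interest rates, and observe the market on $[0,T]$. Our standing assumption is that the price $S$ is a strictly positive c\`adl\`ag local martingale under a measure $\Q\sim\mathbb P$, and that puts are priced by $\Q$. The put with strike $K$ and time to maturity $\tau>0$ thus costs
\begin{equation}
P_t(K)=P^\tau_t(K)=\E_t[(K-S_{t+\tau})^+].
\end{equation}
All expectations and norms are taken under $\Q$, and $\E_t=\E[\,\cdot\mid\F_t]$. Convergence in probability is the same under $\mathbb P$ and $\Q$. We use the version of $P$ that is c\`adl\`ag in $t$, and convex and $1$-Lipschitz in $K$.

An \emph{option index} is a process
\begin{equation}\label{eq:index}
I_t=\Psi(\Upsilon_t,O^1_t,\dots,O^d_t),\qquad O^l_t=\int P^{\tau_l}_t(xS_t)\,\varrho_l(dx).
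\end{equation}
Here the $\tau_l>0$ are fixed, the $\varrho_l$ are finite signed measures with compact support in $(0,\infty)$, and $\Upsilon$ is any vector of semimartingales, such as $S$ itself. The function $\Psi$ is $C^2$ on an open set, and on $[0,T]$ its argument almost surely stays in a random compact subset of that set.

The main example is at-the-money implied volatility,
\begin{equation}
\mathrm{IV}^\tau_t=\frac{2}{\sqrt\tau}\,\mathcal N^{-1}\Big(\frac{1+P_t(S_t)/S_t}{2}\Big),
\end{equation}
where $\mathcal N$ is the standard normal distribution function. It is always an option index. Indeed, $1-P_t(S_t)/S_t\ge\E_t[\inf S/\sup S]$, with extrema over $[0,T+\tau]$, and the right side is a strictly positive martingale. Implied volatility at another fixed moneyness is an option index whenever the time value of the option stays away from zero.

With $X=\log S$ and $\Phi_t(u)=\E_t[e^{\ii u(X_{t+\tau}-X_t)}]$, we also consider
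\begin{equation}\label{eq:measures}
(\mathrm{VIX}^\tau_t)^2=\frac2\tau\big(X_t-\E_t[X_{t+\tau}]\big),\qquad
(\mathrm{OEV}^\tau_t)^2=-\frac{2}{y_0^2}\log|\Phi_t(y_0/\sqrt\tau)|,
\end{equation}
where $y_0>0$ is fixed. If $X$ is integrable, then $X_t$ and $\E_t[X_{t+\tau}]$ are supermartingales, so the squared VIX is a semimartingale and in particular an option index. It need not be a martingale, because its horizon rolls. Versions of both measures computed from a compact range of moneyness have the form \eqref{eq:index}.

\subsection{Assumptions}

The following assumptions are used only in Section \ref{sec:short}. In them, $t\le T+1$ and $0<h\le1$. The first bounds the roughness of the spot variance.

\begin{assumption}\label{ass:mod}
We have $dX_t=-\frac12v_t\,dt+\sqrt{v_t}\,dW_t$, where $W$ is a $\Q$-Brownian motion and $v$ is positive, adapted and c\`adl\`ag. There are $H\in(0,1/2]$ and $q>2$ such that, for every $m<\infty$,
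\begin{enumerate}
\item $\sup_{t\le T+2}(v_t+1/v_t)\in L^m$;
\item $\|v_{t+h}-v_t\|_q\le Ch^H$ and $\big\|\E_t|v_{t+h}-v_t|\big\|_m\le C_mh^H$.
\end{enumerate}
\end{assumption}

For the second, let $B$ be a two-sided $\Q$-Brownian motion. We take $(B_s)_{s\le0}$ to be $\F_0$-measurable, and $(B_t)_{t\ge0}$ to be an $(\F_t)$-Brownian motion with $d\langle B,W\rangle_t=\rho\,dt$ for a constant $\rho\in[-1,1]$. Put $B^H_t=\int_{-\infty}^t\big((t-s)^{H-1/2}-(-s)_+^{H-1/2}\big)dB_s$.

\begin{assumption}\label{ass:tan}
We have $H<1/2$, and there is an adapted measurable process $\eta$, continuous in probability and bounded in every $L^m$, such that
\begin{equation}
\sup_t\big\|v_{t+h}-v_t-\eta_t(B^H_{t+h}-B^H_t)\big\|_2=o(h^H),\qquad h\to0 .
\end{equation}
\end{assumption}

\begin{remark}\label{rem:ex}
Let $v=\exp(Z+J)$, where $Z_t=\int_{-\infty}^t(t-s)^{H-1/2}e^{-(t-s)}\sigma_s\,dB_s$ is a gamma Brownian semi-stationary process with $H<1/2$ and bounded, continuous, adapted $\sigma$, and $J$ is a L\'evy process with bounded jumps. Standard moment estimates give both assumptions, with $q=1/H$ and $\eta=v\sigma$. If $J=0$, any $q$ can be used. The assumptions involve no Markov property and no Malliavin differentiability.
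\end{remark}

\section{Roughness Signature Functions of Option Indices}\label{sec:rsf}

\subsection{Definition}

For $p>0$ and $\nu\in\{1,2\}$, let $V(Z,p,\nu,\Delta)=\sum_{\nu\le i<T/\Delta}|Z_{i\Delta}-Z_{(i-\nu)\Delta}|^p$. The roughness signature function of \citet{Christensen2024} is
\begin{equation}
\hat H(Z,p,\Delta)=\frac1p\log_2\frac{V(Z,p,2,\Delta)}{V(Z,p,1,\Delta)} .
\end{equation}
For a family $(\Sigma^\tau)$ indexed by the maturity, we define the \emph{maturity-matched signature function}
\begin{equation}
\tilde H(\Sigma,p,\Delta,\tau)=\frac1p\log_2\frac{V(\Sigma^{2\tau},p,2,\Delta)}{V(\Sigma^\tau,p,1,\Delta)} .
\end{equation}
We write $\mu_p$ for the $p$'th absolute moment of the standard normal law.

\subsection{Asymptotic Results for a Fixed Maturity}

\begin{theorem}\label{thm:main}
Let $I$ be an option index.
\begin{enumerate}
\item Almost surely, $I$ has finite $p$-variation on $[0,T]$ for every $p>2$. That is, $\sum_i|I_{t_i}-I_{t_{i-1}}|^p$ is bounded over all partitions.
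\item There is a finite random measure $d[I]$ on $(0,T)$, with total mass $[I]$, atoms $(I_t-I_{t-})^2$ and absolutely continuous part $c_t\,dt$, such that as $\Delta\to0$,
\begin{equation}\label{eq:lln}
\begin{aligned}
\nu^{-p/2}\Delta^{1-p/2}\,V(I,p,\nu,\Delta)&\pto\mu_p\int_0^Tc_t^{p/2}dt &&\text{if }p<2,\\
\nu^{-1}V(I,p,\nu,\Delta)&\pto[I] &&\text{if }p=2,\\
\nu^{-1}V(I,p,\nu,\Delta)&\pto\sum_{0<t<T}|I_t-I_{t-}|^p &&\text{if }p>2 .
\end{aligned}
\end{equation}
\item For every $p>0$, on the event that the corresponding limit in \eqref{eq:lln} is positive,
\begin{equation}
\hat H(I,p,\Delta)\pto\min(1/2,1/p).
\end{equation}
\end{enumerate}
\end{theorem}

We say that $I$ diffuses if $\int_0^Tc_t\,dt>0$. If $I$ both diffuses and jumps, part 3 applies to every $p$. The key estimate, Proposition \ref{prop:energy}, bounds the expected squared increments of the whole put curve, uniformly in the strike, by a constant that does not depend on the model.

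The conclusion cannot be strengthened to the semimartingale property.

\begin{theorem}\label{thm:counter}
For all $T,\tau>0$, there is a continuous martingale $S$, with values in $[1,5]$ and absolutely continuous quadratic variation, such that $\mathrm{IV}^\tau$ is not a semimartingale on $[0,T]$.
\end{theorem}

In the example, the price at time $t+\tau$ revisits the level $S_t$ so often that the accumulated cost of extending the expiry of the at-the-money option is infinite.

\subsection{Asymptotic Results for Short Maturities}\label{sec:short}

Let $\Sigma^\tau$ be one of $(\mathrm{IV}^\tau)^2$, $(\mathrm{VIX}^\tau)^2$ and $(\mathrm{OEV}^\tau)^2$. For $x>0$ put $g_\tau(x)=\tau^{-1}\int_0^\tau(x+r)^{H-1/2}dr$, and define
\begin{equation}\label{eq:s}
s(\Delta,\tau)^2=2\int_0^\infty g_\tau(x)\big(g_\tau(x)-g_\tau(x+\Delta)\big)dx,\qquad
h_H(c)=\log_2\frac{s(2,c)}{s(1,c)} .
\end{equation}
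For $H<1/2$, the function $h_H$ stays below $1/2$, and tends to $H$ as $c\to0$ and to $1/2$ as $c\to\infty$.

\begin{theorem}\label{thm:short}
Let Assumption \ref{ass:mod} hold, and let $\tau=\tau_n\to0$ and $\Delta=\Delta_n\to0$. For the OEV, assume also that $\tau=O(\Delta^\gamma)$ for some $\gamma>0$.
\begin{enumerate}
\item We have $V(\Sigma^\tau,2,1,\Delta)=O_{\mathbb P}\big((\tau\vee\Delta)^{2H-1}\big)$.
\item If Assumption \ref{ass:tan} also holds, then for $0<p\le2$,
\begin{equation}\label{eq:short}
\Delta\,s(\nu\Delta,\tau)^{-p}\,V(\Sigma^\tau,p,\nu,\Delta)\pto\mu_p\int_0^T|\eta_t|^pdt .
\end{equation}
Hence, on $\{\int_0^T\eta_t^2dt>0\}$,
\begin{equation}
\hat H(\Sigma^\tau,p,\Delta)-h_H(\tau/\Delta)\pto0,\qquad \tilde H(\Sigma,p,\Delta,\tau)\pto H .
\end{equation}
\item If $\tau=O(\Delta)$, then part 2 extends to all $p<q$. Moreover, for $p>1/H$,
\begin{equation}
V(\Sigma^\tau,p,\nu,\Delta)^{1/p}-V(v,p,\nu,\Delta)^{1/p}\pto0 .
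\end{equation}
\end{enumerate}
\end{theorem}

Consider the model of Remark \ref{rem:ex}, with $\sigma$ bounded away from zero and $\tau=O(\Delta)$. There $V(v,p,\nu,\Delta)\pto\nu\sum|v_t-v_{t-}|^p$ for $p>1/H$. On the event that $v$ jumps, $\tilde H$ therefore converges to $\min(H,1/p)$ for every $p\ne1/H$. This is the whole signature of the latent variance, including the kink that reveals its jumps.

\begin{corollary}\label{cor:qv}
Let $\Sigma^\tau$ be $(\mathrm{IV}^\tau)^2$ or $(\mathrm{VIX}^\tau)^2$. Under Assumption \ref{ass:mod}, $[\Sigma^\tau]=O_{\mathbb P}(\tau^{2H-1})$ as $\tau\to0$. If Assumption \ref{ass:tan} also holds, then
\begin{equation}
\tau^{1-2H}[\Sigma^\tau]\pto\frac{1}{(H+1/2)^2}\int_0^T\eta_t^2dt .
\end{equation}
\end{corollary}

In particular, if the quadratic variation of implied variance explodes as the maturity shrinks, then Assumption \ref{ass:mod} cannot hold with $H=1/2$.

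\section{Discussion}\label{sec:disc}

By Theorem \ref{thm:main}, the signature found for the VIX in \citet{Christensen2024} is the one we must expect whether or not spot volatility is rough. Trading in VIX derivatives plays no part in this. The theorem also shows that estimates below $1/2$ from constant-maturity implied volatility, such as those in \citet{Livieri2018}, cannot persist as the sampling interval shrinks, provided that prices are observed without error and $[I]>0$.

Theorem \ref{thm:short} accounts for the levels seen in daily data. For $H=0.1$, numerical integration of \eqref{eq:s} gives
\[
h_H(2)\approx0.35,\qquad h_H(5)\approx0.40,\qquad h_H(21)\approx0.45 .
\]
The OEV series in \citet{Christensen2024} uses options with two to five days to maturity and gives $0.39$, and the VIX has a maturity of about $21$ trading days. Both are thus in line with the estimate $0.09$ from realized volatility. This comparison is an illustration and not a test.

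The position of the kink also depends on the maturity. For a fixed maturity, jumps in the index produce a kink at $p=2$. In the model of Remark \ref{rem:ex} with $\tau$ proportional to $\Delta$, jumps in the variance only show beyond $p=1/H$. If $H\approx0.1$, an OEV signature with no kink on $(0,10)$ is therefore not evidence against volatility jumps.

\section{Conclusion}\label{sec:concl}

We have shown that the absence of arbitrage prevents constant-maturity option indices from being rough, although it does not make them semimartingales. Under our short-maturity assumptions, the roughness of spot volatility determines how fast the variation of implied variance grows as the maturity shrinks, and the maturity-matched signature function estimates it consistently.

Some questions remain. Theorem \ref{thm:main} does not cover digital options or the derivative of the smile. We do not know whether Theorem \ref{thm:counter} holds with volatility bounded away from zero and infinity. Theorem \ref{thm:short} allows jumps in volatility but not in the price, and gives no rate of convergence. All our results treat option prices as observed without error.

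\appendix
\section{Proofs}\label{app}

The constant $C$ may change from line to line. For a partition $\pi=(t_i)$ we write $\Delta_iZ=Z_{t_i}-Z_{t_{i-1}}$ and $[Z]_\pi=\sum_i|\Delta_iZ|^2$. We use three standard facts.
\begin{enumerate}
\item The optional projection of a bounded c\`adl\`ag process is c\`adl\`ag, and has the same expected integral against any adapted continuous increasing process.
\item A semimartingale has finite $p$-variation for $p>2$. Along deterministic partitions with vanishing mesh, its sums of $p$'th powers of increments converge in probability to its quadratic variation if $p=2$, and to the sum of the $p$'th powers of its absolute jumps if $p>2$ \citep{Lepingle1976,JP2012}.
\item The local times $\Lambda^K$ of a semimartingale $Z$ are continuous in time, and satisfy the Meyer--Tanaka formula and $\int f(Z)\,d\langle Z^c\rangle=\int f(K)\Lambda^K dK$ \citep[Chapter IV]{Protter2005}. Here $Z^c$ is the continuous martingale part.
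\end{enumerate}
We also need an elementary inequality. Let $z_i$ be square-integrable, Hilbert-valued and adapted to a filtration $(\mathcal H_i)$. Expanding $\|z_i\|^2-\|z_{i-1}\|^2$ and summing gives
\begin{equation}\label{eq:hilbert}
\E\sum_{i=1}^n\|z_i-z_{i-1}\|^2\le\E\|z_n\|^2+2\sum_{i=1}^n\big|\E\langle z_{i-1},z_i-z_{i-1}\rangle\big| .
\end{equation}
In the last sum, $z_i-z_{i-1}$ may be replaced by its conditional mean given $\mathcal H_{i-1}$. If $z_i=\E[\zeta_i\mid\mathcal H_i]$, it may also be replaced by $\zeta_i-\zeta_{i-1}$.

\subsection{Proof of Theorem \ref{thm:main}}

Fix $\tau$. By rescaling $S$, any bounded range of strikes can be taken to be $[0,1]$. In this subsection $\|\cdot\|$ and $\|\cdot\|_\infty$ denote the $L^2$ and supremum norms on $[0,1]$, and a prime denotes the derivative in $K$. For $\varepsilon=1/N$, let $\Pi_\varepsilon$ be linear interpolation between the strikes $0,\varepsilon,\dots,1$. Put $R^\varepsilon_t=P_t-\Pi_\varepsilon P_t$, so that $-\varepsilon\le R^\varepsilon\le0$.

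We cut $[0,T]$ into windows of length $\tau$. They are all treated alike, so we describe the first. Take a regular conditional law of the path $(S_{\tau+t})_{0\le t\le\tau}$ given $\F_\tau$, and let $\gamma_t$ be its marginal at $t$. Put
\[
G_t(K)=\int(K-x)^+\gamma_t(dx),\qquad F_t(K)=\gamma_t((K,\infty))=1-G_t'(K).
\]
Since $S$ is a supermartingale, $G_t(K)$ is almost surely nondecreasing and right-continuous in $t$ for all $K$. Moreover, $P_\sigma=\E[G_\sigma\mid\F_\sigma]$ for every stopping time $\sigma\le\tau$.

\begin{lemma}\label{lem:steps}
For each $j\ge0$, there is an $\F_\tau$-measurable nondecreasing step function $\theta_j$ on $[0,\tau]$ with the following properties. It has at most $2^j+1$ level sets, each an interval of length at most $2^{1-j}\tau$. Furthermore, $\|G'_t-G'_{\theta_j(t)}\|^2\le2^{1-j}$ for all $t$, and $t\mapsto G'_{\theta_j(t)}$ has total variation at most $2^{j/2}$ in $L^2[0,1]$.
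\end{lemma}

\begin{proof}
We have
\[
\langle F_s,F_t\rangle=\iint(x\wedge x'\wedge1)\,\gamma_s(dx)\gamma_t(dx')=\int\big(x'\wedge1-G_s(x'\wedge1)\big)\gamma_t(dx'),
\]
which is nonincreasing in $s$. Put $e_t=\|F_t\|^2\in[0,1]$, a right-continuous function. For $s\le t$ we get $\langle F_s,F_t\rangle\ge e_t$, and hence
\begin{equation}\label{eq:gini}
\|G'_s-G'_t\|^2=e_s+e_t-2\langle F_s,F_t\rangle\le e_s-e_t .
\end{equation}
The function $a(t)=(e_0-e_t+t/\tau)/2$ is thus increasing and right-continuous, with values in $[0,1]$. Let $\theta_j(t)=\min\{s:a(s)\ge2^{-j}\lfloor2^ja(t)\rfloor\}$. Then $\theta_j(t)\le t$ and $a(t)-a(\theta_j(t))<2^{-j}$, which gives all claims but the last. By \eqref{eq:gini}, the at most $2^j$ jumps of $G'_{\theta_j}$ have squared norms summing to at most $1$. The last claim follows by Cauchy--Schwarz.
\end{proof}

The next proof splits a path into step functions on successive scales, a device familiar from the theory of $p$-variation \citep{PisierXu1988}.

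\begin{proposition}\label{prop:energy}
There are a universal constant $C$ and a universal function $\phi$ with $\phi(0+)=0$ such that, for all stopping times $\sigma_0\le\dots\le\sigma_n\le T$,
\[
\E\sum_i\|P_{\sigma_i}-P_{\sigma_{i-1}}\|_\infty^2\le C\lceil T/\tau\rceil,\qquad
\E\sum_i\|R^\varepsilon_{\sigma_i}-R^\varepsilon_{\sigma_{i-1}}\|_\infty^2\le\phi(\varepsilon)\lceil T/\tau\rceil .
\]
\end{proposition}

\begin{proof}
At most $\lceil T/\tau\rceil$ increments straddle the end of a window, and each contributes at most $1$ to the first sum and $\varepsilon^2$ to the second. By clipping the stopping times to each window, we may therefore assume $\sigma_n\le\tau$.

Let $D^0_t=G_{\theta_0(t)}$ and $D^j_t=G_{\theta_j(t)}-G_{\theta_{j-1}(t)}$ for $j\ge1$. These functions vanish at $K=0$, and $G_t=\sum_jD^j_t$ uniformly. By Lemma \ref{lem:steps},
\[
\|D^j_t\|_\infty\le\|(D^j_t)'\|\le C2^{-j/2},
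\]
and $(D^j)'$ has total variation at most $C2^{j/2}$ in $L^2[0,1]$. Since $G_t(K)\in[0,K]$ is monotone in $t$, the total variation of $D^j$ in $L^1[0,1]$ is at most $1$.

Put $z^j_i=\E[D^j_{\sigma_i}\mid\F_{\sigma_i}]$, so that $P_{\sigma_i}=\sum_jz^j_i$. We apply \eqref{eq:hilbert} to $(z^j)'$ with the $L^2$--$L^2$ pairing, and to $z^j$ with the $L^\infty$--$L^1$ pairing. This gives
\[
\E\sum_i\|(z^j_i-z^j_{i-1})'\|^2\le C,\qquad \E\sum_i\|z^j_i-z^j_{i-1}\|^2\le C2^{-j/2}.
\]
If $f(0)=0$, then $\|f\|_\infty^2\le2\|f\|\|f'\|$. Hence $\E\sum_i\|z^j_i-z^j_{i-1}\|^2_\infty\le C2^{-j/4}$ by Cauchy--Schwarz, and Minkowski's inequality in $j$ gives the first claim. Since $\|f-\Pi_\varepsilon f\|_\infty\le\min(2\|f\|_\infty,\sqrt\varepsilon\|f'\|)$, the second follows in the same way, with $\phi(\varepsilon)=C\varepsilon^2+C\big(\sum_j\min(2^{-j/8},\sqrt\varepsilon)\big)^2$.
\end{proof}

To let the strike move, we must know that it does not stay on a kink of the put curve.

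\begin{lemma}\label{lem:atoms}
If $Z$ is a semimartingale with values in $[0,1]$, then $\int_0^T1_{\{S_{t+\tau}=Z_t\}}d\langle Z^c\rangle_t=0$ almost surely.
\end{lemma}

\begin{proof}
We work on the first window and condition on $\F_\tau$. It then suffices to show that
\[
\mathcal T_\alpha=\int_0^\tau1_{\{\gamma_t(\{Z_t\})\ge\alpha\}}\,d\langle Z^c\rangle_t
\]
vanishes for each $\alpha>0$. Let $r=16\alpha^{-2}2^{-j}$, and let $J$ be a level set of $\theta_j$, with value $\theta$. Suppose that $t\in J$, $K\in[r,1-r]$ and $\gamma_t(\{K\})\ge\alpha$. Then $F_t(K-y)-F_t(K+y)\ge\alpha$ for $0<y<r$. Averaging over $y$ and using Lemma \ref{lem:steps},
\[
\gamma_\theta([K-r,K+r])\ge\alpha-r^{-1}\sqrt{2r}\,\|F_t-F_\theta\|\ge\alpha/2 .
\]
The left side has integral $2r$ in $K$. So the atoms in $[0,1]$ of mass at least $\alpha$ of all $\gamma_t$, $t\in J$, lie in one set $A_J$ of Lebesgue measure at most $4r/\alpha+2r$. Hence $\sum_J|A_J|\le C_\alpha$, uniformly in $j$. Writing $\Lambda^K(J)$ for the increment over $J$ of the local time of $Z$,
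\[
\mathcal T_\alpha\le\sum_J\int_{A_J}\Lambda^K(J)\,dK\le C_\alpha^{1/2}\Big(\int_0^1\Lambda^K_\tau\max_J\Lambda^K(J)\,dK\Big)^{1/2}.
\]
As $Z$ is bounded, it is locally a square-integrable martingale plus a process of square-integrable variation. The Meyer--Tanaka formula bounds $\E(\Lambda^K_\tau)^2$ uniformly in $K$ after this localization, so $\int_0^1(\Lambda_\tau^K)^2dK<\infty$ almost surely. The lengths of the intervals $J$ tend to zero as $j\to\infty$, and dominated convergence gives $\mathcal T_\alpha=0$.
\end{proof}

Call an adapted c\`adl\`ag process $Y$ \emph{approximable} if for every $\delta>0$ there is a semimartingale $\tilde Y$ with
\[
\Q\Big(\sup_{t\le T}|Y_t-\tilde Y_t|>\delta\Big)+\limsup_{|\pi|\to0}\Q\big([Y-\tilde Y]_\pi>\delta\big)\le\delta ,
\]
where $\pi$ runs over deterministic partitions of $[0,T]$. A process is approximable if it agrees with approximable processes on events of probability arbitrarily close to one.

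\begin{proposition}\label{prop:approx}
Every option index is approximable.
\end{proposition}

\begin{proof}
We first consider $\int P_t(xS_t)\varrho(dx)$. By the preceding remark we may replace the strike $xS_t$ by $Z^x_t=x(S_t\wedge L)$ for a constant $L$, and by rescaling we may assume $Z^x\in[0,1]$. We have
\[
\int(\Pi_\varepsilon P_t)(Z^x_t)\,\varrho(dx)=\sum_{l=0}^NP_t(l\varepsilon)f_l(S_t),
\]
where each $f_l$ is a difference of convex functions. Each $P(l\varepsilon)$ is a submartingale, so this is a semimartingale. The error is $\int R^\varepsilon_t(Z^x_t)\varrho(dx)$, which is uniformly $O(\varepsilon)$. Its sum of squared increments is at most
\[
C\sum_i\|R^\varepsilon_{t_i}-R^\varepsilon_{t_{i-1}}\|^2_\infty+C\int\Xi^x_{\varepsilon,\pi}|\varrho|(dx),\qquad
\Xi^x_{\varepsilon,\pi}=\sum_i\big|R^\varepsilon_{t_{i-1}}(Z^x_{t_i})-R^\varepsilon_{t_{i-1}}(Z^x_{t_{i-1}})\big|^2 .
\]
Proposition \ref{prop:energy} controls the first term. For the second, $\Xi^x_{\varepsilon,\pi}\le C[S]_\pi$, which is bounded in probability as $|\pi|\to0$. By truncation and dominated convergence, it suffices to show for fixed $x$ that $\Xi^x_{\varepsilon,\pi}\to0$ in probability as $|\pi|\to0$ and then $\varepsilon\to0$.

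Write $Z=Z^x$ and $Z^d=Z-Z^c$. Choose a continuous $\chi$ with $1_{[-2,2]}\le\chi\le1_{[-3,3]}$, and let $w_t$ be the optional projection of $\chi((S_{t+\tau}-Z_t)/\varepsilon)$. Since $P'_t$ is the conditional distribution function of $S_{t+\tau}$, we have $|(R_t^\varepsilon)'(K)|\le w_t\le1$ whenever $|K-Z_t|\le\varepsilon$. The $i$'th term of $\Xi^x_{\varepsilon,\pi}$ is therefore at most $w_{t_{i-1}}|\Delta_iZ|^2$ if $|\Delta_iZ|\le\varepsilon$, and at most $\varepsilon^2$ otherwise. As soon as $\max_i|\Delta_iZ^c|\le\varepsilon/2$, we obtain
\[
\Xi^x_{\varepsilon,\pi}\le2\sum_iw_{t_{i-1}}|\Delta_iZ^c|^2+5\sum_i(|\Delta_iZ^d|\wedge\varepsilon)^2 .
\]
As $|\pi|\to0$, the right side converges in probability to
\[
2\int_0^Tw_t\,d\langle Z^c\rangle_t+5\sum_{t\le T}(|Z_t-Z_{t-}|\wedge\varepsilon)^2 .
\]
The sum vanishes as $\varepsilon\to0$. After stopping so that $\langle Z^c\rangle$ is bounded, the integral has the same mean as $\int\chi((S_{t+\tau}-Z_t)/\varepsilon)\,d\langle Z^c\rangle_t$, which tends to zero by Lemma \ref{lem:atoms}.

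The argument $Y$ of $\Psi$ in \eqref{eq:index} is thus approximable. Multiplying by a cutoff, we may assume that $\Psi$ is $C^2$ with compact support. Then
\[
|\Delta_i\Psi(Y)-\Delta_i\Psi(\tilde Y)|\le C|\Delta_i(Y-\tilde Y)|+C\sup_t|Y_t-\tilde Y_t|\,|\Delta_iY| .
\]
Since $\Psi(\tilde Y)$ is a semimartingale and $[Y]_\pi$ is bounded in probability as $|\pi|\to0$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Part 1.} Let $\sigma_0=0$ and $\sigma_{k+1}=\inf\{t>\sigma_k:\|P_t-P_{\sigma_k}\|_\infty>\delta\}$, and let $n(\delta)$ count the $k\ge1$ with $\sigma_k\le T$. Proposition \ref{prop:energy} gives $\E\,n(\delta)\le C\delta^{-2}$. Every interval $(s,t]$ with $\|P_t-P_s\|_\infty>2\delta$ contains some $\sigma_k$. For every partition we therefore have
\[
\sum_i\|P_{t_i}-P_{t_{i-1}}\|^p_\infty\le C\sum_{k\ge0}2^{-kp}\,n(2^{-k}),
\]
and the right side has finite mean if $p>2$. For strikes in the range considered,
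\[
|P_t(xS_t)-P_s(xS_s)|\le\|P_t-P_s\|_\infty+x|S_t-S_s| .
\]
The claim follows because $S$ and $\Upsilon$ have finite $p$-variation, $S$ is pathwise bounded, and $\Psi$ is Lipschitz on compact sets.

\emph{Part 2.} A sum with $\nu=2$ splits into two sums with $\nu=1$ over grids of step $2\Delta$. So we treat $\nu=1$ on a grid of step $\Delta$ with arbitrary offset. After normalizing as in \eqref{eq:lln} and raising to the power $1/(p\vee1)$, each power variation is a subadditive functional of the process. It is also bounded by a constant times a positive power of $[\,\cdot\,]_\pi$. We call these two properties \emph{stability}.

Suppose first that $I$ is a semimartingale. Only $p<2$ needs proof. Using a predictable set that carries the absolutely continuous part of $\langle I^c\rangle$, write $I=M+R$, where $M$ is a continuous local martingale with $\langle M\rangle=\int c\,dt$ and $d[R]$ is singular. On an extension of the space, $M=\int\sqrt c\,dW'$ for a Brownian motion $W'$. The limit for $M$ is the ordinary law of large numbers if $c$ is a step process, and follows in general by stability. For a continuous $\varphi>0$, H\"older's inequality gives
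\[
\Delta^{1-p/2}\sum_i|\Delta_iR|^p\le\Big(\sum_i\varphi(t_i)|\Delta_iR|^2\Big)^{p/2}\Big(\Delta\sum_i\varphi(t_i)^{-p/(2-p)}\Big)^{1-p/2}.
\]
The right side converges in probability to $(\int\varphi\,d[R])^{p/2}(\int\varphi^{-p/(2-p)}dt)^{1-p/2}$. By singularity, the infimum of this limit over a countable dense set of $\varphi$ is zero. Hence $R$ does not contribute.

For a general option index, take semimartingales $I^k$ from Proposition \ref{prop:approx} with $\delta=2^{-k}$. Then $[I^k-I^l]\pto0$ as $k,l\to\infty$. By the Kunita--Watanabe inequality, the measures $d[I^k]$ converge in total variation, in probability, to a measure $d[I]$. Their densities converge in $L^1$ and their atoms in $\ell^1$. Since $I^k\to I$ uniformly, the atoms of $d[I]$ are the squared jumps of $I$. The right sides of \eqref{eq:lln} for $I^k$ thus converge to those for $I$, and stability transfers the limits.

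\emph{Part 3.} By part 2, the ratio $V(I,p,2,\Delta)/V(I,p,1,\Delta)$ tends to $2^{p/2}$ if $p\le2$, and to $2$ if $p\ge2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:counter}}

The construction exploits the fact that knowledge of a Brownian path can be used to collect local time along it, a theme of \citet{BassBurdzy2001}.

Take two independent Brownian motions started at $0$ and stopped at $\pm1$, called the \emph{leader} and the \emph{follower}. The successive distinct points of $2^{-N}\mathbb Z$ that either one visits form its level-$N$ walk. The \emph{site} of a step of this walk is its starting point. A \emph{matching} is an order-preserving one-to-one pairing of some steps of the follower with steps of the leader that have the same site. We require that whether a step of the follower is matched, and with which step, is determined by the whole walk of the leader and by the walk of the follower up to the start of that step.

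\begin{lemma}\label{lem:match}
There is a level-$N$ matching whose expected number of pairs is $(33/16)^N$.
\end{lemma}

\begin{proof}
At level $0$ we match the two single steps. To pass from level $N$ to level $N+1$, we refine each matched pair separately. With $h=2^{-N-1}$, a step of the leader with site $x$ consists of $M$ \emph{rounds}. Round $k$ has two finer steps, with sites $x$ and $x+\epsilon_kh$. Here $\Q(M=m)=2^{-m}$, the $\epsilon_k$ are independent fair signs, and $\epsilon_M$ is the direction of the original step. Let $M'$ and $\epsilon'_k$ be the same quantities for the follower.

By default we compare round $k$ of the follower with round $k$ of the leader, for $k\le M\wedge M'$. We match their first steps, and we match their second steps if the signs agree. The expected number of pairs is $\frac32\sum_{k\ge1}4^{1-k}=2$.

We depart from this rule if $M\ge2$ and $\epsilon_1\ne\epsilon'_1=\epsilon_2$. In that case we match the second step of the follower's first round with the second step of the leader's second round. We then compare the follower's round $k\ge2$ with the leader's round $k+1$. On this event with $M=m$, which has probability $2^{-m}/4$, we gain one pair. We lose the follower's round $m$, which is worth $\frac32\cdot2^{1-m}$ pairs on average. The expected number of pairs is therefore
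\[
2+\frac14\sum_{m\ge2}2^{-m}(1-3\cdot2^{-m})=\frac{33}{16}.
\]
The rule respects the order, and uses the follower's walk only up to the step being matched.

The event that two given level-$N$ steps are matched is independent of the refinement of the follower's step. It involves the refinement of the leader's step only through $\epsilon_M$. By reflection symmetry, conditioning on $\epsilon_M$ does not change the mean $33/16$. The lemma follows by induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:counter}]
We first choose $a_n>0$ and integers $N_n$ such that
\begin{equation}\label{eq:blocks}
\sum_na_n=1,\qquad\sum_na_n2^{-N_n}\mathcal M_n=\infty\quad\text{a.s.},
\end{equation}
where the $\mathcal M_n$ are the sizes of independent matchings of levels $N_n$. For each $k\ge1$, take $N$ with $(33/32)^N\ge2^{k+1}$, and form a group of $n_k$ indices with this level and with $a_n=2^{-k}/n_k$. By the law of large numbers, the group contributes at least $1$ to the second sum with probability at least $1/2$, if $n_k$ is large. The Borel--Cantelli lemma gives \eqref{eq:blocks}.

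\emph{The path.} Let $\beta$ be a Brownian motion started at $3$, with filtration $(\G_t)$, and let $\zeta'$ be its exit time from $(1,5)$. In a first phase, $\beta$ runs through consecutive blocks, where block $n$ lasts until $\beta$ has moved by $\pm a_n$. This phase ends at a finite time $\zeta$ and stays in $[2,4]$. We split block $n$ into steps of size $a_n2^{-N_n}$ and number all steps consecutively. Step $i\ge0$ starts at a stopping time $\rho_i$, and has site $x_i$ and size $d_i$.

In a second phase, we do the following for $n=1,2,\dots$ in turn. We wait until $\beta$ hits the starting point of block $n$, and then let it move by $\pm a_n$. We match the steps of this piece, as follower, with those of block $n$, as leader. By the strong Markov property, the sizes of these matchings have the law in \eqref{eq:blocks}. The first wait covers a distance of at most $1$, and the $n$'th a distance of at most $2a_{n-1}$. A wait over distance $d$ that starts in $[2,4]$ ends before $\zeta'$ with conditional probability at least $1/(1+d)$. With positive probability, therefore, every block is repeated before $\zeta'$.

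Let $\sigma_i$ be the minimum of $\zeta'$ and the starting time of the first second-phase step that is matched with a step numbered $i$ or higher. These are nondecreasing stopping times with $\sigma_i\ge\zeta$. Put $\xi_i=d_i$ if step $i$ is matched with a step that starts before $\zeta'$, and $\xi_i=0$ otherwise. Then $\xi_i$ is $\G_{\sigma_i}$-measurable, and $\sum_i\xi_i=\infty$ with positive probability. If $\xi_i>0$, then $\beta_{\sigma_i}=x_i$, and $\beta$ moves by $\pm d_i$ no later than $\sigma_{i+1}$. As $|\beta_{t\wedge\zeta'}-x_i|$ is a bounded submartingale for $t\ge\zeta$,
\begin{equation}\label{eq:gain}
\E\big[|\beta_{\sigma_{i+1}}-x_i|-|\beta_{\sigma_i}-x_i|\;\big|\;\G_{\sigma_i}\big]\ge\xi_i .
\end{equation}

\emph{The clock.} Choose deterministic times $0<t_0<t_0'<t_1<t_1'<\cdots$ increasing to $t_\infty\le T\wedge\tau$. Set $A_0=0$ and
\[
A_t=\rho_i\ \text{ on }[t_i,t_i'],\qquad A_t=\zeta\ \text{ on }[t_\infty,\tau],\qquad A_{\tau+t_i}=\sigma_i,\qquad A_{\tau+t_i'}=\sigma_{i+1},
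\]
and $A_t=\sup_i\sigma_i$ for $t\ge\tau+t_\infty$. On each remaining interval $(s,s')$, put
\[
A_t=A_{s'}\wedge\Big(A_s+\tan\frac{\pi(t-s)}{2(s'-s)}\Big).
\]
Then $A$ is an absolutely continuous nondecreasing family of stopping times bounded by $\zeta'$. Hence $S_t=\beta_{A_t}$ is a continuous martingale in $[1,5]$ for the filtration $\F_t=\G_{A_t}$, and $\langle S\rangle=A$.

\emph{The contradiction.} If $\mathrm{IV}^\tau$ were a semimartingale on $[0,T]$, so would be the straddle price
\[
Y_t=\E_t|S_{t+\tau}-S_t|=2S_t\big(2\mathcal N(\mathrm{IV}^\tau_t\sqrt\tau/2)-1\big).
\]
On $[t_i,t_i']$ we have $S_t=x_i$ and $\F_t=\G_{\rho_i}$. So \eqref{eq:gain} gives $Y_{t_i'}-Y_{t_i}\ge\hat\xi_i$, where $\hat\xi_i=\E[\xi_i\mid\G_{\rho_i}]\ge0$. The sum $\sum_i(Y_{t_i'}-Y_{t_i})$ is the stochastic integral of a deterministic indicator function, so it is finite. Thus $\sum_i\hat\xi_i<\infty$ almost surely. For every constant $C$,
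\[
\E\sum_i\xi_i1_{\{\hat\xi_0+\dots+\hat\xi_i\le C\}}=\E\sum_i\hat\xi_i1_{\{\hat\xi_0+\dots+\hat\xi_i\le C\}}\le C .
\]
It follows that $\sum_i\xi_i<\infty$ almost surely, which is a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:short}}

As before, we work on a grid $(t_i)$ of step $\Delta$ with arbitrary offset. Norms are again taken on $\Omega$. Put
\[
\ell=\tau\vee\Delta,\qquad\omega=\ell^H,\qquad u=y/\sqrt\tau,\qquad\lambda=(u^2+\ii u)/2,\qquad\langle y\rangle=1+|y| .
\]

\emph{A common representation.} For a measure $\varpi$ on $\mathbb R$, define
\[
U_t=\int\frac{1-\Phi_t(u)}{\lambda\tau}\,\varpi(dy),\qquad b(v)=\int\frac{1-e^{-\lambda\tau v}}{\lambda\tau}\,\varpi(dy),
\]
with the integrands extended by continuity to $y=0$. Each of our three measures has the form $\Sigma^\tau_t=\Gamma(U_t)$, where $\Gamma(b(v))=v$:
\[
\begin{array}{lll}
\text{VIX:}&\varpi=\delta_0,&\Gamma(U)=U,\\[2pt]
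\text{OEV:}&\varpi=\delta_{y_0},&\Gamma(U)=-2y_0^{-2}\log|1-\lambda\tau U|,\\[2pt]
\text{IV:}&\varpi=dy/(4\pi),&\Gamma(U)=4\tau^{-1}\mathcal N^{-1}\big((1+\sqrt\tau\,U)/2\big)^2 .
\end{array}
\]
In the last case $U_t=P_t(S_t)/(S_t\sqrt\tau)$, by the Fourier identity
\[
(1-e^x)^+=\frac1{2\pi}\int\frac{1-\cos ux-u^{-1}\sin ux}{1+u^2}\,du=\frac1{4\pi}\int\frac{1-e^{\ii ux}}{\lambda}\,du .
\]
We regard $\mathbb C$ as $\mathbb R^2$ when differentiating $\Gamma$.

Group the increments into consecutive windows of $\max(1,\lfloor\tau/\Delta\rfloor)$ increments. There are $O(1/\ell)$ windows, each of length at most $\ell$. Consider a window starting at $a$, and put $\bar v=v_a$ and $w_s=v_s-\bar v$. By It\^o's formula, $f(x)=\E_t[e^{\ii u(X_{t+x}-X_t)}]$ satisfies $f'(x)=-\lambda\bar vf(x)-\lambda\E_t[w_{t+x}e^{\ii u(X_{t+x}-X_t)}]$. Solving this equation gives, for $t$ in the window,
\begin{equation}\label{eq:duhamel}
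U_t=b(\bar v)+L_t,\qquad L_t=\int D_t(y)\,\varpi(dy),
\end{equation}
where
\begin{equation}\label{eq:D}
D_t(y)=\frac1\tau\int_0^\tau e^{-\lambda\bar v(\tau-x)}\,\E_t\big[w_{t+x}e^{\ii u(X_{t+x}-X_t)}\big]dx .
\end{equation}

Under Assumption \ref{ass:tan}, define $\bar D$ and $\bar L$ in the same way, with $w_s$ replaced by $\bar w_s=\eta_a(B^H_s-B^H_a)$ and $X$ by the process $\bar X$ with $d\bar X=-\frac12\bar v\,dt+\sqrt{\bar v}\,dW$. Let $Y_t=\tau^{-1}\int_0^\tau\E_t[B^H_{t+x}]dx$. Gaussian integration by parts gives
\begin{equation}\label{eq:Dbar}
\bar D_t(y)=e^{-\lambda\tau\bar v}\,\eta_a\Big(Y_t-B^H_a+\frac{\ii y\rho\sqrt{\bar v}\,\tau^H}{(H+\frac12)(H+\frac32)}\Big).
\end{equation}
The last term is constant on the window, so $\Delta_i\bar L=b'(\bar v)\eta_a\Delta_iY$.

\emph{The Gaussian process $Y$.} With $g_\tau=0$ on $(-\infty,0]$, we have $Y_t-Y_s=\int(g_\tau(t-r)-g_\tau(s-r))dB_r$. So $Y$ has stationary increments, and their variance at lag $\Delta$ is
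\[
\int_0^\Delta g_\tau(x)^2dx+\int_0^\infty\big(g_\tau(x)-g_\tau(x+\Delta)\big)^2dx=s(\Delta,\tau)^2 .
\]
Since $g_\tau$ is positive and decreasing on $(0,\infty)$, the second integral is at most the first, and for fixed $\tau$ it is $o(\Delta)$. Also $g_\tau(x)\asymp(x+\tau)^{H-1/2}$. Hence
\begin{equation}\label{eq:sprop}
s(\Delta,\tau)^2\asymp\Delta\,\ell^{2H-1},\qquad s(c\Delta,c\tau)=c^Hs(\Delta,\tau),\qquad\lim_{\Delta\to0}\frac{s(\Delta,\tau)^2}{\Delta}=\frac{\tau^{2H-1}}{(H+\frac12)^2}.
\end{equation}
As $g_\tau$ is strictly convex, \eqref{eq:s} shows that $s^2$ is strictly concave and increasing in $\Delta$. Together with \eqref{eq:sprop} and $Y\to B^H$ as $\tau\to0$, this gives the stated properties of $h_H$. It also shows that distinct increments $\Delta_iY$ are negatively correlated, and that the absolute correlations of one increment with all the others sum to at most $1$.

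Fix $2<r<r'<q$. By Assumption \ref{ass:mod}, for all $m$ and $k$,
\begin{equation}\label{eq:neg}
\|e^{-cv_t}\|_m\le C_{m,k}(1+c)^{-k},\qquad\|\sqrt{v_{t+h}}-\sqrt{v_t}\|_2\le Ch^H,\qquad\|w_s\|_q\le C\omega
\end{equation}
for $c\ge0$ and $a\le s\le a+2\ell$. All estimates below are uniform over the windows and over $t$ in the window.

\begin{lemma}\label{lem:decay}
There is a $\kappa>0$ such that $\|D_t(y)\|_r\le C\omega\langle y\rangle^{-2-\kappa}$. Under Assumption \ref{ass:tan}, $\bar D$ satisfies the same bound, and $\|D_t(y)-\bar D_t(y)\|_r=o(\omega)$ for each fixed $y$.
\end{lemma}

\begin{proof}
By H\"older's inequality and \eqref{eq:neg},
\[
\|D_t(y)\|_r\le\frac C\tau\int_0^\tau\big(1+u^2(\tau-x)\big)^{-2}\big\|\E_t[w_{t+x}e^{\ii uX_{t+x}}]\big\|_{r'}dx .
\]
The last norm is at most $C\omega$. This settles $|y|\le2$, and shows that $x\le\tau/2$ contributes at most $C\omega\langle y\rangle^{-4}$. It remains to bound that norm by $C\omega|y|^{-\kappa}$ when $|y|>2$ and $x>\tau/2$.

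We freeze the coefficients just before $s=t+x$, as in \citet{FP2010}. Let $h=\tau|y|^{H-2}<\tau/2$ and $\tilde X=X_{s-h}+\sqrt{v_{s-h}}(W_s-W_{s-h})$, and write
\[
w_se^{\ii uX_s}=(w_s-w_{s-h})e^{\ii uX_s}+w_{s-h}(e^{\ii uX_s}-e^{\ii u\tilde X})+w_{s-h}e^{\ii u\tilde X}.
\]
The first term has $L^q$ norm at most $Ch^H\le C\omega|y|^{-H}$. For the second,
\[
\|u(X_s-\tilde X)\|_2\le C|u|h^{1/2+H}\le C|y|^{H/2-H(2-H)}\le C|y|^{-H}.
\]
The bounded variable $e^{\ii uX_s}-e^{\ii u\tilde X}$ therefore has $L^m$ norm at most $C|y|^{-2H/m}$ for $m\ge2$, and we apply H\"older's inequality. Given $\F_{s-h}$, the third term has a conditional mean of modulus $|w_{s-h}|\exp(-|y|^Hv_{s-h}/2)$, which is controlled by \eqref{eq:neg}. This proves the first claim.

The bound for $\bar D$ follows from \eqref{eq:Dbar} and \eqref{eq:neg}. Finally, $w_s-\bar w_s$ is $o(\omega)$ in $L^2$ and $O(\omega)$ in $L^q$, and hence $o(\omega)$ in $L^r$. The increments of $uX$ and $u\bar X$ over $[t,t+x]$ differ by at most $C|y|\omega$ in $L^2$. Inserting these two facts in \eqref{eq:D} gives the last claim.
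\end{proof}

The next lemma turns these static bounds into bounds on increments at every frequency.

\begin{lemma}\label{lem:window}
Summing over the increments in one window, we have $\E\sum_i|\Delta_iL|^2\le C\omega^2$. Under Assumption \ref{ass:tan}, $\E\sum_i|\Delta_i(L-\bar L)|^2=o(\omega^2)$.
\end{lemma}

\begin{proof}
Let $\mathcal E$ be $D(y)$ or $D(y)-\bar D(y)$, and let $\alpha(y)$ be the maximum of $\|\mathcal E_t\|_r$ over all windows and their grid points. We claim that
\begin{equation}\label{eq:claim}
\E\sum_i|\Delta_i\mathcal E|^2\le C\omega\,\alpha(y).
\end{equation}
By Lemma \ref{lem:decay}, $(\alpha(y)/\omega)^{1/2}\le C\langle y\rangle^{-1-\kappa/2}$, which is $\varpi$-integrable. So the lemma follows from \eqref{eq:claim} by Minkowski's inequality and dominated convergence.

If $\Delta>\tau$, the window has one increment and \eqref{eq:claim} is clear. Let $\Delta\le\tau$, so that $\omega=\tau^H$, and put $N_t=e^{\ii uX_t}\mathcal E_t$. We first show that for $s<t$ in the window,
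\begin{equation}\label{eq:drift}
\|\E_s[N_t-N_s]\|_2\le C\omega(t-s)/\tau,\qquad\text{uniformly in }y .
\end{equation}
We have $e^{\ii uX_t}D_t=\E_t[\Theta_t]$, where $\Theta_t=\tau^{-1}\int_t^{t+\tau}e^{-\lambda\bar v(t+\tau-x)}w_xe^{\ii uX_x}dx$. The process $\Theta$ is absolutely continuous, with
\[
\tau\dot\Theta_t=w_{t+\tau}e^{\ii uX_{t+\tau}}-e^{-\lambda\tau\bar v}w_te^{\ii uX_t}-\lambda\tau\bar v\,\Theta_t .
\]
Since $|\lambda\tau|\le\langle y\rangle^2$ and $\|\bar v\Theta_t\|_2\le C\omega\langle y\rangle^{-2}$, the right side is $O(\omega)$ in $L^2$. This proves \eqref{eq:drift} for $D$.

For $\bar D$, we note that $\E_s[Y_t-Y_s]=\tau^{-1}\int_s^t\E_s[B^H_{x+\tau}-B^H_x]dx$. With $\delta=(t-s)/\tau$, we therefore have for every $m$
\begin{align*}
\|\E_s[Y_t-Y_s]\|_m&\le C\omega\delta,&\|Y_t-Y_s\|_m&\le C\omega\sqrt\delta,\\
\|\E_s[e^{\ii uX_t}-e^{\ii uX_s}]\|_m&\le C\langle y\rangle^2\delta,&\|e^{\ii uX_t}-e^{\ii uX_s}\|_m&\le C\langle y\rangle\sqrt\delta .
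\end{align*}
Expanding the increment of the product $e^{\ii uX}\bar D$ by means of \eqref{eq:Dbar} now gives \eqref{eq:drift}, because the factor $e^{-\lambda\tau\bar v}$ absorbs all powers of $y$.

By \eqref{eq:hilbert} and \eqref{eq:drift}, $\E\sum_i|\Delta_iN|^2\le\alpha^2+C\omega\alpha$. Moreover, $|\Delta_i\mathcal E|\le|\Delta_iN|+|N_{t_{i-1}}||\Delta_ie^{\ii uX}|$, and H\"older's inequality gives $\E\sum_i|N_{t_{i-1}}|^2|\Delta_ie^{\ii uX}|^2\le C\alpha^2\langle y\rangle^2$. Since $\alpha\le C\omega\langle y\rangle^{-2}$, we obtain \eqref{eq:claim}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:short}]
We begin by localizing $\Gamma$. Taking $a=t$ in \eqref{eq:duhamel} and using the conditional bound in Assumption \ref{ass:mod}, we get $\|D_t(y)\|_m\le C_m\tau^H\langle y\rangle^{-2}$, and so
\begin{equation}\label{eq:static}
\|U_t-b(v_t)\|_m\le C_m\tau^H\qquad\text{for every }m .
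\end{equation}
For the VIX and IV, $0\le U_t\le1+\E_t[\sup v]$ for $\tau\le1$, and the supremum of this martingale is finite. For IV we have used $(1-e^x)^+\le|x|$. For the OEV, \eqref{eq:static} and $\tau=O(\Delta^\gamma)$ give $\max_i|U_{t_i}-b(v_{t_i})|\pto0$. So, with probability close to one, $\operatorname{Re}(1-\lambda\tau U_{t_i})$ is bounded away from zero on the grid.

In all three cases, there are thus events $E_n$, of probability as close to one as we wish for large $n$, with the following property. On $E_n$, all $U_{t_i}$ and $b(v_{t_i})$ lie in a bounded convex set on which the first two derivatives of $\Gamma$ are bounded, uniformly in $n$.

\emph{Part 1.} On $E_n$ we have $|\Delta_i\Sigma^\tau|\le C|\Delta_iL|$. Summing Lemma \ref{lem:window} over the $O(1/\ell)$ windows gives $O_{\mathbb P}(\ell^{2H-1})$.

\emph{Part 2.} Write $s=s(\Delta,\tau)$, and let $a(i)$ be the start of the window containing increment $i$. Put $r_i=\Delta_i\Sigma^\tau-\eta_{a(i)}\Delta_iY$. We have $\Delta_iU=b'(\bar v)\eta_a\Delta_iY+\Delta_i(L-\bar L)$, and the derivative of $\Gamma$ at $b(\bar v)$ maps $b'(\bar v)$ to $1$. On $E_n$, the mean value theorem therefore gives
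\[
|r_i|\le C|\Delta_i(L-\bar L)|+C\big(|L_{t_{i-1}}|+|L_{t_i}|\big)\,|b'(\bar v)\eta_a\Delta_iY| .
\]
Here $|b'(\bar v)|\le C(1+\bar v^{-1/2})$ and $\|L_t\|_r\le C\omega$, so the second term is at most $C\omega s$ in $L^2$. By Lemma \ref{lem:window} and \eqref{eq:sprop},
\begin{equation}\label{eq:rem}
\Delta\sum_i\E\big[|r_i/s|^21_{E_n}\big]\le\frac{\Delta}{s^2}\cdot\frac{o(\omega^2)}{\ell}+C\omega^2\to0 .
\end{equation}
By H\"older's inequality, $\Delta\sum_i|r_i/s|^p\pto0$ for all $p\le2$.

The variables $\Delta_iY/s$ are standard normal, and the covariance of the $p$'th absolute powers of two of them is at most $C_p$ times their absolute correlation. These correlations are uniformly summable, so on each fixed interval $\Delta\sum_i|\Delta_iY/s|^p$ converges in $L^2$ to $\mu_p$ times its length. Since $\eta$ is uniformly continuous in every $L^m$, approximating it by step processes yields
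\[
\Delta\sum_i|\eta_{a(i)}\Delta_iY/s|^p\pto\mu_p\int_0^T|\eta_t|^pdt\qquad\text{for every }p>0 .
\]
This proves \eqref{eq:short} for $\nu=1$. For $\nu=2$ we add the results for the two grids of step $2\Delta$. The limits of $\hat H$ and $\tilde H$ follow from the scaling relation in \eqref{eq:sprop}, which gives $s(2\Delta,\tau)/s(\Delta,\tau)=2^{h_H(\tau/\Delta)}$ and $s(2\Delta,2\tau)/s(\Delta,\tau)=2^H$.

\emph{Part 3.} If $\tau=O(\Delta)$, then $s\asymp\Delta^H$. By \eqref{eq:static},
\begin{equation}\label{eq:close}
\|(\Sigma^\tau_{t_i}-v_{t_i})1_{E_n}\|_m\le C_m\Delta^H\qquad\text{for every }m .
\end{equation}
Together with Assumption \ref{ass:mod}, this gives $\|r_i1_{E_n}\|_q\le Cs$. Interpolating with \eqref{eq:rem} shows that $\Delta\sum_i|r_i/s|^p\pto0$ for all $p<q$, which extends part 2. If $p>1/H$, then \eqref{eq:close} gives $\sum_i|\Sigma^\tau_{t_i}-v_{t_i}|^p=O_{\mathbb P}(\Delta^{Hp-1})$, which tends to zero. Minkowski's inequality completes the proof.
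\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:qv}]
Both measures are option indices. By Theorem \ref{thm:main}, we can choose $\Delta=\Delta(\tau)$ so small that $\Delta/\tau\to0$ and $V(\Sigma^\tau,2,1,\Delta)-[\Sigma^\tau]\pto0$. The claims now follow from Theorem \ref{thm:short} with $p=2$ and from \eqref{eq:sprop}.
\end{proof}

\end{document}
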